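# Robust and Integral Robust Safety in Differential Inclusions Using Barrier Functions with Critical Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies barrier certificates for upper semicontinuous differential inclusions with nonempty, compact, convex values. We give a sufficient condition for robust safety that involves only the nominal dynamics and a lower semicontinuous barrier function. It is strictly weaker than the known strict-decrease conditions, because the barrier may have critical points on its zero level. We then prove converse theorems, assuming that the initial and unsafe sets have disjoint closures. A barrier satisfying a global form of the condition exists if and only if the system also tolerates measurement noise that is small in an integral sense. For $0<q\le 1$, such a barrier can be taken of class $C^{1,q}$ if and only if the noise can be measured in a weighted $L^q$ norm. In dimension $n\ge2$, this $L^q$ robustness guarantees a strictly decreasing barrier when $q\ge n-1$, and for no smaller $q$.

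## 1. Introduction

We study the differential inclusion
$$\Sigma:\quad \dot x\in F(x),\qquad x\in\mathbb R^n, \tag{1}$$
together with an initial set $X_o$ and an unsafe set $X_u$. Following Maghenem, Ghanbarpour, and Saoud [1], $\Sigma$ is *robustly safe* if, for some continuous $\epsilon>0$, no solution to
$$\Sigma_\epsilon:\quad \dot x\in F(x)+\epsilon(x)\mathbb B \tag{2}$$
goes from $X_o$ to $X_u$. The main theorem of [1] certifies this property by a function $B$ whose zero-sublevel set $K$ contains $X_o$ and misses $X_u$. The function must be $C^1$ and satisfy
$$\langle\nabla B(x),\eta\rangle<0\qquad\forall\eta\in F(x),\ \forall x\in\partial K, \tag{3}$$
or be locally Lipschitz and satisfy (3) for all Clarke gradients. Semicontinuous barriers are treated in [1] when $F$ is locally Lipschitz.

Converse results for differential equations are in [4–6]. For inclusions, and for sets $X_o,X_u$ with disjoint closures, Maghenem and Ghanbarpour [2] showed that (3) is necessary for robust safety when $F$ is continuous. For upper semicontinuous $F$, Maghenem and Karaki [3] showed that (3) characterizes *strong* robust safety, which also allows persistent measurement noise of small amplitude. Hence, for such sets, a more powerful test must certify systems that persistent noise makes unsafe.

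This paper provides such a test and determines its reach. First, we weaken the infinitesimal conditions in [1, Theorems 1 and 2], with no continuity assumption on $F$ and no dimensional loss in the margin (Theorem 1). Second, for $X_o,X_u$ with disjoint closures, we show that the global form of the test characterizes robustness to noise of small integral. The smoothness of the barrier corresponds exactly to the way the noise is measured (Theorems 2 and 3). Finally, we identify $q=n-1$ as the exponent from which $L^q$ robustness implies (3) (Theorem 4). For each smaller positive exponent, we construct a system that the new test certifies and that has no barrier satisfying (3).

Several of our tools come from other settings. The link between measurement noise and smooth Lyapunov functions is due to Ledyaev and Sontag [7]. Lipschitz Lyapunov functions are built from the total cost of perturbations in [8, 9]. Our smoothing adapts the double convolution of Lasry and Lions [10], used for subsolutions by Bernard [11], and ends with a variable-radius mollification as in [2]. The threshold reflects Whitney's example [12] and Bates' form of Sard's theorem [13]. Bernard and Suhr [14] use Sard's theorem in a similar way for smooth Lyapunov functions of cone fields.

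Section 2 collects preliminaries, Section 3 defines the safety notions, and Section 4 motivates them. Section 5 contains the main results and Section 6 the sharpness example. The technical lemmas are in the Appendix.

**Notations.** $\mathbb B$ is the closed unit ball, $|x|_S$ the distance from $x$ to $S$, and $\mathbf e_n$ the last coordinate vector. We write $\operatorname{sat}(t):=\min\{1,\max\{0,t\}\}$ and
$$H(x,p):=\max_{\eta\in F(x)}\langle p,\eta\rangle .$$
The letter $C$ denotes a constant that may change from line to line.

## 2. Preliminaries

### 2.1 Differential Inclusions

Solutions are locally absolutely continuous and satisfy the inclusion almost everywhere. The standing assumption is that of [1].

**Assumption 1.** $F$ is upper semicontinuous, with nonempty, compact, and convex values.

Consequently, $F$ is locally bounded, and $H$ is upper semicontinuous and convex in $p$.

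### 2.2 Tools for Nonsmooth Analysis

Let $B:\mathbb R^n\to\mathbb R$ be lower semicontinuous. We write $\zeta\in\partial_PB(x)$ if, for some $C$ and all $y$ near $x$,
$$B(y)\ge B(x)+\langle\zeta,y-x\rangle-C|y-x|^2.$$
We use the following facts [15, 16].

- The set $\partial_PB(x)$ is nonempty for a dense set of points $x$.
- If a $C^1$ function touches $B$ from below at $x$, its gradient at $x$ is a limit of vectors $\zeta_i\in\partial_PB(x_i)$ with $x_i\to x$.
- For locally Lipschitz $B$, the Clarke gradient $\partial_CB(x)$ is the convex hull of the limits at $x$ of gradients taken outside any given null set. It is upper semicontinuous in $x$. It contains the gradient of every $C^1$ function touching $B$ at $x$ from above or below.

We also use that a positive lower semicontinuous function has a positive continuous strict minorant.

### 2.3 Gauges and Smoothness Classes

A *gauge* is a continuous, strictly increasing function $\omega:[0,\infty)\to[0,\infty)$ such that $\omega(0)=0$ and $\omega(s)/s^m$ is nonincreasing for some $m\ge1$. The last property holds for all positive powers and for all concave $\omega$. It implies
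$$\omega(ts)\le t^m\omega(s)\quad(t\ge1),\qquad \omega(s+t)\le2^m(\omega(s)+\omega(t)).$$

**Definition 1.** A $C^1$ function $B$ is *$\omega$-regular* if, for each compact $D$ and each $\theta>0$, there is $C$ such that
$$|\nabla B(y)-\nabla B(x)|\le\theta|\nabla B(x)|+C\omega(|y-x|)\qquad\forall x,y\in D. \tag{4}$$
It is of class $C^{1,\omega}$ if $\theta=0$ is allowed. When $\omega(s)=s^q$ with $q\le1$, we write $C^{1,q}$.

## 3. Robust vs Integral Robust-Safety Notions

A *barrier function candidate* is a function $B:\mathbb R^n\to\mathbb R$ with $B\le0$ on $X_o$ and $B>0$ on $X_u$. We set $K:=\{B\le0\}$.

A continuous $\epsilon>0$ for which (2) is safe is a *margin*. If a constant margin exists, $\Sigma$ is *uniformly robustly safe* [1]. It is *strongly robustly safe* [3] if, for some continuous $\epsilon>0$, the system $\dot x\in\operatorname{co}F(x+\epsilon(x)\mathbb B)+\epsilon(x)\mathbb B$ is safe.

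Given continuous functions $\epsilon,r>0$, an *$(\epsilon,r)$-pair* consists of an absolutely continuous $\phi$ and a measurable $e$, both defined on some $[0,T]$, such that almost everywhere
$$\dot\phi\in F(\phi+e)+\epsilon(\phi)\mathbb B,\qquad |e|\le r(\phi).$$

**Definition 2 (Integral robust safety).** Let $\omega$ be a gauge. System $\Sigma$ is *$\omega$-robustly safe*, with margin $\epsilon$, if there are continuous functions $r,\lambda>0$ such that every $(\epsilon,r)$-pair with $\phi(0)\in X_o$ and $\phi(T)\in X_u$ has *cost*
$$\int_0^T\lambda(\phi(t))\,\omega(|e(t)|)\,dt\ \ge\ 1 .$$
When $\omega(s)=s^q$, we say that $\Sigma$ is *$L^q$-robustly safe*.

Taking $r=\epsilon$ for the first implication and $e=0$ for the second, we get, for every gauge,
$$\text{strong robust safety}\ \Rightarrow\ \omega\text{-robust safety}\ \Rightarrow\ \text{robust safety}. \tag{5}$$
We may always assume $r\le1$. Hence $L^q$-robust safety implies $L^{q'}$-robust safety for $0<q'\le q$.

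As in [2, 3], the converse results use the following separation.

**Assumption 2.** $\operatorname{cl}(X_o)\cap\operatorname{cl}(X_u)=\emptyset$.

## 4. Motivation

Our examples describe a constant drift that may stall on a closed set $E$:
$$F_E(x):=\begin{cases}\{-\mathbf e_n\}&x\notin E,\\ [-1,0]\,\mathbf e_n&x\in E.\end{cases} \tag{6}$$
This map satisfies Assumption 1.

**Example 1 (Critical points are useful).** Let $n=1$, $E=\{0\}$, $X_o=(-\infty,0]$, and $X_u=(0,\infty)$; compare [3, Example 1]. Every candidate has $\partial K=\{0\}$. Since $0\in F_E(0)$, (3) fails. Yet $B(x)=\max\{0,x\}^2$ satisfies $H(x,\nabla B(x))\le-|\nabla B(x)|$ everywhere, so it is nonincreasing along $\Sigma_\epsilon$ for $\epsilon\le1$. This suggests normalizing the gradient and imposing nothing where it vanishes.

**Example 2 (A limit for lower semicontinuous barriers).** Let $n=2$, $\xi(s):=s\sin(1/s)$ with $\xi(0):=0$, and
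$$E:=\{(\xi(s),s):-1\le s\le0\},\qquad X_o:=\{x_2\le-1\},\qquad X_u:=\{x_2\ge0\}.$$
Set $V(s):=\int_{-1}^s|\xi'|$ on $[-1,0)$, and $V(s):=0$ for $s<-1$.

Along a solution to $\Sigma_{1/2}$, we have $\dot\phi_2<0$ off $E$. Moreover, $\dot\phi_1=\xi'(\phi_2)\dot\phi_2$ at almost every time spent in $E\setminus\{0\}$. Thus $V(\phi_2)$ grows at rate at most $1/2$ while $\phi_2<0$. Since $V(s)\to\infty$ as $s\uparrow0$, the system is uniformly robustly safe.

However, every $\Sigma_\epsilon$ can reach each point of $E\setminus\{0\}$ from $X_o$. A closed forward invariant set containing $X_o$ therefore contains $0\in X_u$. So, under Assumptions 1 and 2 alone, no test that produces a closed invariant set for $\Sigma_\epsilon$ is necessary for robust safety. A converse theorem for such tests needs a stronger notion, such as Definition 2.

## 5. Main Results

For a lower semicontinuous $B$, define the set of *active directions*
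$$N_B(x):=\Big\{\lim_i\frac{\zeta_i}{|\zeta_i|}:\ x_i\to x,\ \zeta_i\in\partial_PB(x_i),\ \inf_i|\zeta_i|>0\Big\}$$
and the *local margin*
$$\mu_B(x):=\sup_{s>0}\ \inf\{-H(y,\nu):\ |y-x|<s,\ \nu\in N_B(y)\},$$
where $\inf\emptyset=+\infty$. The function $\mu_B$ is lower semicontinuous and depends only on $B$ and $F$.

If $B$ is $C^1$, then $N_B(x)$ is empty at critical points and equals $\{\nabla B(x)/|\nabla B(x)|\}$ elsewhere. In that case, for continuous $\epsilon$, the inequality $\mu_B\ge\epsilon$ holds on an open set if and only if, on that set,
$$H(x,\nabla B(x))+\epsilon(x)|\nabla B(x)|\le0 . \tag{7}$$

**Theorem 1.** *Let Assumption 1 hold, and let $B$ be a lower semicontinuous barrier function candidate. Then $\Sigma$ is robustly safe provided that*

**C11.** *$\mu_B(x)>0$ for all $x\in\partial K$.*

*More precisely, $K$ is forward invariant for $\Sigma_\epsilon$ whenever $\epsilon>0$ is continuous and $\epsilon<\mu_B$ on $\partial K$. In particular, $\Sigma$ is uniformly robustly safe provided that*

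**C12.** *$\inf_{\partial K}\mu_B>0$.*

*Proof.* Under C11, such an $\epsilon$ exists. Indeed, the function equal to $\min\{1,\mu_B\}$ on $\partial K$ and to $1$ elsewhere is positive and lower semicontinuous. The set $U:=\{\epsilon<\mu_B\}$ is open and contains $\partial K$. We first show that $B(\phi(T))\le B(\phi(0))$ for each solution $\phi:[0,T]\to U$ to $\Sigma_\epsilon$.

Let $D:=\phi([0,T])$ and $L:=B(\phi(0))+1$. For $\tau>0$, define the locally Lipschitz function
$$B_\tau(x):=\min_{y\in D+\mathbb B}\{B(y)+|x-y|^2/\tau\}.$$
If $B_\tau(\phi(t))<L$, a minimizer $y$ satisfies
$$|y-\phi(t)|\le s_\tau:=\big(\tau(L-\min_{D+\mathbb B}B)\big)^{1/2}.$$
For small $\tau$, the point $y$ is then interior to $D+\mathbb B$, so $\zeta:=2(\phi(t)-y)/\tau\in\partial_PB(y)$. Hence, at almost every such time,
$$\tfrac{d}{dt}B_\tau(\phi(t))\le\langle\zeta,\dot\phi(t)\rangle\le\Omega_D(s_\tau),$$
where $\Omega_D$ is defined in Lemma 1. Integrating gives
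$$\min\{L,B_\tau(\phi(T))\}\le B(\phi(0))+T\,\Omega_D(s_\tau).$$
As $\tau\to0$, Lemma 1 gives $\Omega_D(s_\tau)\to0$, and lower semicontinuity gives $B_\tau(\phi(T))\to B(\phi(T))$. The claim follows.

Now let $\phi$ be any solution to $\Sigma_\epsilon$. The indicator function of $\{t:\phi(t)\notin K\}$ is nonincreasing near each time at which $\phi\in\partial K$. It is constant near all other times. It is therefore nonincreasing, and $K$ is forward invariant. ∎

**Remark 1.** The infinitesimal tests of [1, Theorems 1 and 2] are recovered as follows.

- Let $B$ be locally Lipschitz and satisfy (3) for all Clarke gradients. Upper semicontinuity of $\partial_CB$ and $H$ gives, on $\partial K$,
$$\mu_B(x)\ge\min_{\zeta\in\partial_CB(x)}\frac{-H(x,\zeta)}{|\zeta|}>0 .$$
So C11 holds, and the uniform versions of this test imply C12. The factor $1/\sqrt n$ in the margins of [1] is not needed.
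- Let $H(x,\zeta)\le-c|\zeta|$ for some $c>0$, all $x$ near $\partial K$, and all $\zeta\in\partial_PB(x)$. Then C12 holds as soon as $F$ is continuous.
- The upper semicontinuous test follows by applying the first part of the proof to $(-B,-F)$ and reversing time.

For $C^1$ barriers, Theorem 1 is just the chain rule applied to (7), as in [1, Proposition 1]. The harder question is when such barriers exist.

**Definition 3.** A *global certificate* is a lower semicontinuous $B:\mathbb R^n\to\mathbb R$ such that $B\le0$ on $\operatorname{cl}(X_o)$, $B\ge1$ on $\operatorname{cl}(X_u)$, and $\mu_B>0$ on $\mathbb R^n$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\omega$ be a gauge. The following are equivalent.*

**C21.** *$\Sigma$ is $\omega$-robustly safe.*

**C22.** *There is an $\omega$-regular global certificate.*

*If $\omega$ is concave, they are also equivalent to:*

**C23.** *There is a global certificate of class $C^{1,\omega}$.*

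*Moreover, if C21 holds with margin $\epsilon$, then for any continuous $0<\epsilon'<\epsilon$ the certificate can be chosen with $\mu_B\ge\epsilon'$. Conversely, under C22, every continuous $0<\epsilon<\mu_B$ is a margin in C21.*

*Proof.* Clearly, C23 implies C22.

Assume C22, and let $0<\epsilon<\mu_B$ be continuous. Fix a compact set $D$. By lower semicontinuity, there is $c\in(0,1)$ such that $\mu_B(x)\ge\epsilon(z)+c$ whenever $z\in D$ and $|x-z|\le c$. Let $M$ be the sum of bounds for $F$ and $\epsilon$ on $D+\mathbb B$. For such $x$ and $z$, (4) with $\theta=c/M$ gives
$$H(x,\nabla B(z))+\epsilon(z)|\nabla B(z)|\le-c|\nabla B(x)|+M|\nabla B(z)-\nabla B(x)|\le C\omega(|x-z|).$$
After enlarging $C$, the left side is at most $C\omega(|x-z|)$ whenever $|x-z|\le1$. Take $r\equiv1$ and a continuous $\lambda$ dominating these local constants. Along each $(\epsilon,r)$-pair, we then have $\frac d{dt}B(\phi)\le\lambda(\phi)\omega(|e|)$. Since $B$ increases by at least $1$ from $X_o$ to $X_u$, C21 holds.

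Now assume C21 with data $\epsilon,r,\lambda$, and set $\epsilon_0:=(\epsilon+\epsilon')/2$. Let $u_0(x)$ be the infimal cost of the $(\epsilon_0,r/2)$-pairs from $X_o$ to $x$, truncated at $1$. Let $u$ be the lower semicontinuous envelope of $u_0$. Then $0\le u\le1$, and $u=0$ on $\operatorname{cl}(X_o)$.

We claim that $u=1$ on $\operatorname{cl}(X_u)$. Otherwise, there are $y\in\operatorname{cl}(X_u)$ and $(\epsilon_0,r/2)$-pairs $(\phi_i,e_i)$ from $X_o$, of cost at most $c<1$, with $\phi_i(T_i)\to y$. By Assumption 2, some closed ball around $y$ misses $X_o$. The speeds of the $\phi_i$ are uniformly bounded in this ball. So there is $\tau>0$ such that, for large $i$, we have $T_i\ge\tau$ and $\phi_i([T_i-\tau,T_i])$ lies in the ball. Choose $y_i\in X_u$ with $y_i\to y$, and set
$$d_i(t):=\frac{\max\{0,t-T_i+\tau\}}{\tau}\,\big(y_i-\phi_i(T_i)\big).$$
Both $d_i$ and $\dot d_i$ tend to zero uniformly. For large $i$, $(\phi_i+d_i,e_i-d_i)$ is therefore an $(\epsilon,r)$-pair from $X_o$ to $X_u$ of cost at most $c+o(1)$. This contradicts C21.

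Next, let $\zeta\in\partial_Pu(z)$, $|x-z|<r(z)/2$, and $v\in F(x)+\epsilon_0(z)\operatorname{int}\mathbb B$. For $z'$ near $z$ and small $t$, the path $s\mapsto z'+sv$ with noise $x-z'-sv$ is an $(\epsilon_0,r/2)$-pair on $[0,t]$. Concatenation gives
$$u_0(z'+tv)\le u_0(z')+\int_0^t\lambda(z'+sv)\,\omega(|x-z'-sv|)\,ds .$$
Letting $z'\to z$ with $u_0(z')\to u(z)$ yields the same inequality for $u$ at $z$. Dividing by $t$, letting $t\to0$, and taking the supremum over $v$, we obtain
$$H(x,\zeta)+\epsilon_0(z)|\zeta|\le\lambda(z)\,\omega(|x-z|).$$
Lemma 3 now gives an $\omega$-regular global certificate with $\mu_B\ge\epsilon'$. It is of class $C^{1,\omega}$ when $\omega$ is concave. ∎

**Remark 2.** Suppose that $F$ is continuous and that $\Sigma$ is robustly safe with margin $\epsilon$. For each continuous $0<\epsilon'<\epsilon$, there is a continuous $r>0$ with
$$F(x+r(x)\mathbb B)+\epsilon'(x)\mathbb B\subset F(x)+\epsilon(x)\mathbb B.$$
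So C21 holds with margin $\epsilon'$, for every gauge. For continuous $F$ and under Assumption 2, the existence of a candidate satisfying C11 (respectively, C12) is thus necessary and sufficient for robust (respectively, uniform robust) safety.

The next result describes the systems that can be certified when no smoothness is prescribed.

**Theorem 3.** *Under Assumptions 1 and 2, the following are equivalent.*

**C31.** *$\Sigma$ is $\omega$-robustly safe for some gauge $\omega$.*

**C32.** *There is a $C^1$ global certificate.*

**C33.** *There is a global certificate.*

*If $X_u$ is closed and has a bounded complement, they are also equivalent to:*

**C34.** *Some lower semicontinuous barrier function candidate satisfies C11.*

*Proof.* C31 implies C32 by Theorem 2. The implications C32 ⇒ C33 ⇒ C34 are immediate.

Under C33, set $u:=\frac12+\frac1\pi\arctan B$. Then $u\le\frac12$ on $\operatorname{cl}(X_o)$ and $u\ge\frac34$ on $\operatorname{cl}(X_u)$. Since $\partial_Pu=\partial_PB/(\pi(1+B^2))$, we have $N_u\subset N_B$, and hence $\mu_u>0$. Choose a continuous $0<\epsilon<\mu_u$.

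By Lemma 1 applied to $u$, each function $\Omega_{j\mathbb B}$, $j\ge1$, is dominated near zero by a concave gauge $\omega_j$. The sum
$$\omega:=\sum_{j\ge1}2^{-j}\omega_j/\omega_j(1)$$
converges locally uniformly and is a concave gauge. It satisfies the hypothesis of Lemma 3. That lemma and Theorem 2 give C31.

Finally, assume C34 and the additional hypothesis on $X_u$. Then $K$ is compact. Choose $c>0$ and a bounded open set $U\supset\partial K$ such that $\mu_B>c$ on $\operatorname{cl}(U)$ and $\operatorname{cl}(U)\cap X_u=\emptyset$. Choose $b>0$ such that $B>b$ on the compact set $\partial U\setminus K$. Define $u:=\operatorname{sat}(B/b)$ on $U\cup K$, and $u:=1$ elsewhere. This function is lower semicontinuous, and it is constant near each point outside $U$. It equals $0$ on $\operatorname{cl}(X_o)$ and $1$ on $X_u$.

Let $z\in U$ and $v\in F(z)+c\mathbb B$. Apply Lemma 1 to $B$ with $\epsilon\equiv c$. The proximal subgradients of $B$ on $z+s\mathbb B$ satisfy $\langle\zeta,v\rangle\le\Omega_{\{z\}}(s)$. The first part of the proof of Theorem 1, run along segments, gives
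$$B(y+tv)\le B(y)+t\,\Omega_{\{z\}}(s)$$
for small $s$, $|y-z|<s$, and small $t>0$. Hence $\langle\zeta,v\rangle\le\Omega_{\{z\}}(s)/b$ for $\zeta\in\partial_Pu(y)$. Letting $s\to0$ gives $\langle\nu,v\rangle\le0$ for all $\nu\in N_u(z)$. Thus $\mu_u\ge c$ everywhere, and C33 holds. ∎

We now determine when critical points can be avoided.

**Theorem 4.** *Let Assumptions 1 and 2 hold, and let $q>0$ satisfy $q\ge n-1$. The following are equivalent.*

**C41.** *$\Sigma$ is $L^q$-robustly safe.*

**C42.** *Some $C^1$ barrier function candidate satisfies (3).*

**C43.** *$\Sigma$ is strongly robustly safe.*

*The threshold is sharp. For each $n\ge2$ and $0<q<n-1$, there is a system satisfying Assumptions 1 and 2, and C12 for a Lipschitz candidate, that is $L^{q'}$-robustly safe exactly for $0<q'\le q$. For this system, C42 and C43 fail.*

*Proof.* The equivalence of C42 and C43 under Assumptions 1 and 2 is [3, Theorem 2]. By (5), C43 implies C41.

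Under C41, Theorem 2 gives a global certificate $B$ satisfying (4) with $\omega(s)=s^q$. We show that its critical values form a null set, by a covering argument in the spirit of [13]. Let $Z$ be the set of critical points in a closed unit cube $D$, and suppose that $Z\ne\emptyset$. By (4),
$$|\nabla B(y)|\le C|y|_Z^q\qquad\forall y\in D .$$
Fix an integer $N$. Divide $D$ into closed cubes of side $\ell$, and each of these into $N^n$ closed subcubes. Call a cube *full* if all its subcubes meet $Z$.

On a full cube, the oscillation of $B$ is at most $C\ell(\ell/N)^q\le C\ell^nN^{-q}$. The images of the full cubes thus have total length at most $CN^{-q}$.

Any other cube meeting $Z$ has a subcube inside $\{0<|y|_Z\le\sqrt n\,\ell\}$. The measure of this set tends to zero with $\ell$, because $Z$ is compact. So there are $o(\ell^{-n})$ such cubes. On each of them, the oscillation is at most $C\ell^{1+q}\le C\ell^n$.

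Letting $\ell\to0$ and then $N\to\infty$ shows that $B(Z)$ is null. Hence some $c\in(0,1)$ is not a critical value of $B$. Since $\mu_B>0$, the candidate $B-c$ satisfies (3).

Sharpness is proved in Example 3. ∎

## 6. An Example Below the Threshold

**Example 3.** We adapt the idea of Whitney's construction [12] so that all gradients lie in a fixed cone. Let $n\ge2$ and $0<q<n-1$. Set
$$N:=2^n,\qquad \varrho:=N^{-1/(1+q)}<\tfrac12,\qquad Q:=[0,1]^n .$$
Let $Q_1,\dots,Q_N$ be the closed cubes of side $\varrho$ concentric with the dyadic children of $Q$, with the lower layer numbered first. Let $S_i:Q\to Q_i$ be the homothety of ratio $\varrho$. For a word $w$ of length $|w|$, let $S_w$ be the corresponding composition. We write $x=(x',x_n)$.

*The barrier.* Choose Lipschitz functions of $x'\in\mathbb R^{n-1}$,
$$0<\alpha_1<\beta_1\le\alpha_2<\dots\le\alpha_N<\beta_N<1,$$
with three properties:

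- All the inequalities are strict on $(0,1)^{n-1}$.
- Outside $(0,1)^{n-1}$, the intervals $[\alpha_i,\beta_i]$ divide $[\frac13,\frac23]$ into equal parts.
- Over the base of $Q_i$, the interval $[\alpha_i,\beta_i]$ is the middle third of the vertical side of $Q_i$, and the other intervals miss that side.

Constant, strictly ordered values meet the third requirement over each of the $2^{n-1}$ disjoint bases. The order constraints are convex, so a Lipschitz partition of unity joins these values. We then interpolate with the equal subdivision, using a cutoff that equals $1$ on the bases and is positive exactly on $(0,1)^{n-1}$.

Define
$$u_0(x):=\operatorname{sat}(3x_n-1),\qquad u_1(x):=\frac1N\sum_{i=1}^N\operatorname{sat}\Big(\frac{x_n-\alpha_i(x')}{\beta_i(x')-\alpha_i(x')}\Big).$$
The function $u_1$ is Lipschitz and satisfies $|\nabla u_1|\le L\,\partial_{x_n}u_1$ almost everywhere, for some $L\ge1$. It equals $u_0$ outside $\operatorname{int}Q$, and it equals $(i-1+u_0\circ S_i^{-1})/N$ on $Q_i$.

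Recursively, let $u_{j+1}:=(i-1+u_j\circ S_i^{-1})/N$ on $Q_i$, and $u_{j+1}:=u_1$ elsewhere. Since $1/(N\varrho)=\varrho^q<1$, these functions have a common Lipschitz constant. They converge uniformly to a function $u$. The set of points lying in cubes of every generation is null. Almost everywhere on $S_w(Q\setminus\bigcup_iQ_i)$, we have
$$\nabla u=\varrho^{q|w|}\,(\nabla u_1)\circ S_w^{-1}. \tag{8}$$

*The stalling set.* Let $a^-$ and $a^+$ be the centers of the bottom and top faces of $Q$. Put $\beta_0:=-\infty$ and $\alpha_{N+1}:=+\infty$. The function $u_1$ is constant on each open set
$$P_i:=\{x:\ x'\in(0,1)^{n-1},\ \beta_i(x')<x_n<\alpha_{i+1}(x')\},\qquad0\le i\le N .$$
The open set $(P_i\cap\operatorname{int}Q)\setminus\bigcup_jQ_j$ is connected, because its fibers over $(0,1)^{n-1}$ are nonempty intervals. Hence there is a polygonal path $\Gamma_i\subset P_i$ from $S_ia^+$ to $S_{i+1}a^-$ that lies in this set except for its endpoints. Here $S_0a^+:=a^-$ and $S_{N+1}a^-:=a^+$. Let $\Gamma:=\bigcup_i\Gamma_i$ and
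$$E:=\bigcap_{j\ge1}\Big(\bigcup_{|w|<j}S_w\Gamma\ \cup\bigcup_{|w|=j}S_wQ\Big).$$
As a decreasing intersection of compact connected sets, $E$ is compact and connected. It satisfies $E\cap\partial Q=\{a^-,a^+\}$ and $E\cap S_wQ=S_wE$.

The compact set $G:=Q\setminus(\bigcup_iP_i\cup\bigcup_i\operatorname{int}Q_i)$ misses $E$, and each $S_iG$ misses $E\cup\partial Q$. By scaling, the distance from $S_wG$ to $E$ is at least $c\varrho^{|w|}$ for some $c>0$. The gradient in (8) vanishes off $S_wG$. Outside $Q$, the gradient of $u$ vanishes near $E$. Therefore,
$$|\zeta|\le L\zeta_n\quad\text{and}\quad|\zeta|\le C|z|_E^q \tag{9}$$
for $\zeta=\nabla u(z)$ and almost every $z$. By convexity and closedness, (9) holds for all $z$ and all $\zeta\in\partial_Cu(z)$.

*The system.* Take $F=F_E$ as in (6), $X_o:=\{x_n\le0\}$, and $X_u:=\{x_n\ge1\}$. Then $u=0$ on $X_o$ and $u=1$ on $X_u$. By (9), $N_u$ is empty on $E$ and $\mu_u\ge1/L$ everywhere, so C12 holds. Also, for all $x,z$ and all $\zeta\in\partial_Pu(z)$,
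$$H(x,\zeta)+|\zeta|/L\le C|x-z|^q .$$
By Lemma 3 and Theorem 2, $\Sigma$ is $L^q$-robustly safe.

Let $q'>q$, and let $\epsilon,r,\lambda>0$ be any continuous functions. The paths $S_w\Gamma_i$ with $|w|<j$ and the segments $S_w[a^-,a^+]$ with $|w|=j$ form a polygonal path from $a^-$ to $a^+$. Traverse it at speed $\min_Q\epsilon$. Use $e=0$ on the paths $S_w\Gamma_i$ and $e=S_wa^--\phi$ on the segments. Then $\phi+e\in E$, so $0\in F(\phi+e)$. For large $j$, this is an $(\epsilon,r)$-pair. Its cost for the gauge $s^{q'}$ is at most
$$CN^j\varrho^{j(1+q')}=C\varrho^{j(q'-q)}\to0 .$$
Thus $\Sigma$ is not $L^{q'}$-robustly safe. By (5), it is not strongly robustly safe.

Finally, for every candidate, $\partial K$ meets the connected set $E$, where $0\in F$. So neither (3) nor its Clarke version can hold. The semicontinuous tests of [1] do not apply either, since $F$ is discontinuous.

## 7. Conclusion

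Allowing critical points gives a strictly more powerful test for robust safety. When the initial and unsafe sets have disjoint closures, the global form of this test characterizes integral robust safety. The noise gauge determines the smoothness of the certificate, and for $L^q$ gauges strict barriers suffice in general exactly when $q\ge n-1$. Plain robust safety of discontinuous systems is not characterized here. Example 2 shows that this would require invariant sets that are not closed.

## Appendix

Assumption 1 holds throughout.

**Lemma 1 (Two-point inequality).** *Let $B$ be lower semicontinuous, let $\epsilon>0$ be continuous, and let $D$ be a compact set on which $\epsilon<\mu_B$. Let $\Omega_D(s)$ be the supremum of $0$ and of the numbers $H(x,\zeta)+\epsilon(z)|\zeta|$, where $z\in D$, $x,y\in z+s\mathbb B$, and $\zeta\in\partial_PB(y)$. Then $\Omega_D(s)\to0$ as $s\to0$.*

*Proof.* Otherwise, there are $z\in D$, sequences $x_i,y_i,z_i\to z$, and $\zeta_i\in\partial_PB(y_i)$ such that
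$$H(x_i,\zeta_i)+\epsilon(z_i)|\zeta_i|\ge c>0.$$
Local boundedness of $F$ gives $\inf_i|\zeta_i|>0$. Along a subsequence, $\zeta_i/|\zeta_i|\to\nu\in N_B(z)$. Upper semicontinuity gives $H(z,\nu)+\epsilon(z)\ge0$, which contradicts $\mu_B(z)>\epsilon(z)$. ∎

For a gauge $\omega$, set
$$k(s):=\int_0^s\omega,\qquad J(v):=\omega(|v|)\frac v{|v|},\qquad J(0):=0 .$$
Then $J$ is the gradient of $k(|\cdot|)$, and $s\omega(s)/(m+1)\le k(s)\le s\omega(s)$.

**Lemma 2 (Kernel estimates).** *For each $\theta>0$, there is $C$ such that, for all $v,w$,*
$$|J(v)-J(w)|\le\theta|J(v)|+C\omega(|v-w|). \tag{10}$$
*Moreover, if $v\ne0$ and $|w|\le|v|$, then*
$$\langle J(v)-J(w),v-w\rangle\ge\frac{|v|}{2m\,\omega(|v|)}\,|J(v)-J(w)|^2 . \tag{11}$$

*Proof.* Fix $\tau\in(0,1)$. If $|v-w|<\tau|v|$, then $\omega(|w|)/\omega(|v|)$ lies in $[(1-\tau)^m,(1+\tau)^m]$, and the unit vectors along $v$ and $w$ differ by at most $2\tau$. For small $\tau$, the left side of (10) is then at most $\theta|J(v)|$. Otherwise, $|v|,|w|\le(1+1/\tau)|v-w|$, and it is at most $C\omega(|v-w|)$.

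For (11), let $a:=\omega(|v|)$ and $b:=\omega(|w|)$. Let $c$ be the cosine of the angle between $v$ and $w$, with $c:=1$ if $w=0$. The left side of (11) equals
$$(a-b)(|v|-|w|)+(a|w|+b|v|)(1-c).$$
Since $b/a\ge(|w|/|v|)^m\ge1-m(1-|w|/|v|)$, it is at least
$$\frac{|v|}{ma}\big[(a-b)^2+ab(1-c)\big].$$
To conclude, note that $|J(v)-J(w)|^2=(a-b)^2+2ab(1-c)$. ∎

**Lemma 3 (Regularization).** *Let $\omega$ be a gauge, let $0<\epsilon'<\epsilon$ be continuous, and let $u:\mathbb R^n\to[0,1]$ be lower semicontinuous. Suppose that, for each compact $D$, there are $r,C>0$ such that*
$$H(x,\zeta)+\epsilon(z)|\zeta|\le C\omega(|x-z|)\qquad\forall z\in D,\ \zeta\in\partial_Pu(z),\ x\in z+r\mathbb B . \tag{12}$$
*Suppose also that $u\le\alpha$ on $\operatorname{cl}(X_o)$ and $u\ge\beta$ on $\operatorname{cl}(X_u)$, where $\alpha<\beta$. Then there is an $\omega$-regular global certificate $B$ with $\mu_B\ge\epsilon'$. If $\omega$ is concave, $B$ is of class $C^{1,\omega}$.*

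*Proof.* We apply an inf-convolution, a sup-convolution, and a mollification. The kernel $k$ makes the error in (12) a small multiple of the gradient, which the margin absorbs.

Fix continuous functions $\epsilon'<\epsilon_2<\epsilon_1<\epsilon$. Fix also a continuous $0<\kappa\le1/6$ such that
$$3\kappa(x)\Big(\max_{\eta\in F(x)}|\eta|+\epsilon'(x)\Big)\le\epsilon_2(x)-\epsilon'(x). \tag{13}$$

We choose smooth positive functions $\rho_1,\rho_2,\rho_3$, in this order. Each will be *fine*, in the following sense. The quantity $\rho_j+|\nabla\rho_j|$ is at most $1/4$. On each ball of radius $4+\sqrt n$ centered at a point of $\mathbb Z^n$, it is also below a positive threshold that may depend on the ball and on all earlier choices. Such functions exist: take a combination of a smooth partition of unity with small positive coefficients. All the estimates below are local, with constants uniform on bounded sets.

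Put $a_j:=1/k(\rho_j)$, so that $|\nabla a_j|\le(m+1)a_j|\nabla\rho_j|/\rho_j$. If $|v|\le\rho_j(y)$ and $p=a_j(y)J(v)$, then
$$k(|v|)\,|\nabla a_j(y)|\le(m+1)|\nabla\rho_j(y)|\,|p|,\qquad\omega(|v|)=k(\rho_j(y))\,|p| . \tag{14}$$

**Step 1: inf-convolution.** Define
$$f(x):=\min_y\{u(y)+a_1(y)k(|x-y|)\}.$$
Since $0\le f\le u\le1$, each minimizer satisfies $|x-y|\le\rho_1(y)$. Hence $f$ is locally Lipschitz. Let $\mathcal P(x)$ be the set of vectors $p=a_1(y)J(x-y)$ with $y$ a minimizer. The map $\mathcal P$ is locally bounded, has closed graph, and contains $\nabla f$ wherever the latter exists. Thus $\partial_Cf(x)\subset\operatorname{co}\mathcal P(x)$.

For such $y$ and $p$, the $C^1$ function $f(x)-a_1(\cdot)k(|x-\cdot|)$ touches $u$ from below at $y$. Its gradient there is
$$\zeta:=p-k(|x-y|)\nabla a_1(y).$$
By Section 2.2, (12) extends to such gradients, with adjusted constants $r,C$ that do not depend on $\rho_1$. Let $M$ be the sum of local bounds for $F$ and $\epsilon$. For $|x'-x|\le r/2$ and $\rho_1\le r/2$, (12) and (14) give
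$$\begin{aligned}H(x',p)+\epsilon_1(x)|p|&\le C\omega(|x'-y|)+M|p-\zeta|-(\epsilon(y)-\epsilon_1(x))|p|\\&\le2^mC\omega(|x'-x|)\\&\quad+\big[2^mCk(\rho_1(y))+M(m+1)|\nabla\rho_1(y)|-\epsilon(y)+\epsilon_1(x)\big]|p| .\end{aligned}$$
The bracket is negative when $\rho_1$ is fine. By convexity in $p$,
$$H(x',p)+\epsilon_1(x)|p|\le C\omega(|x'-x|)\qquad\forall p\in\operatorname{co}\mathcal P(x),\ |x'-x|\le r/2 . \tag{15}$$

Let $p=\sum_it_ip_i$ be a convex combination of vectors $p_i\in\mathcal P(x)$, with minimizers $y_i$. Fix $\eta\in F(x)$. Applying (15) to each $p_i$ with $x'=x$ gives
$$\epsilon_1(x)\sum_it_i|p_i|\le-\langle p,\eta\rangle\le M|p| .$$
Furthermore, for each $i$,
$$f(x')-f(x)\le a_1(y_i)\big(k(|x'-y_i|)-k(|x-y_i|)\big).$$
Estimate the right side by (10) and average over $i$. We find that, for each compact $D$ and each $\theta>0$, there is $C_\theta$ such that
$$f(x')\le f(x)+\langle p,x'-x\rangle+|x'-x|\big(\theta|p|+C_\theta\omega(|x'-x|)\big) \tag{16}$$
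for all $x,x'\in D$ and all $p\in\partial_Cf(x)$.

**Step 2: sup-convolution.** Define the locally Lipschitz function
$$g(x):=\max_y\{f(y)-a_2(y)k(|y-x|)\}.$$
To each maximizer $y$, associate
$$v:=y-x,\qquad p:=a_2(y)J(v),\qquad\zeta:=p+k(|v|)\nabla a_2(y).$$
Then $|v|\le\rho_2(y)$. Also $\zeta\in\partial_Cf(y)$, because $g(x)+a_2(\cdot)k(|\cdot-x|)$ touches $f$ from above at $y$. Let $\mathcal Q(x)$ be the set of these vectors $p$, and let $R(x)$ be the largest value of $|v|$. We have $\nabla g(x)\in\mathcal Q(x)$ wherever $g$ is differentiable.

Repeat the computation leading to (15), with (15) in place of (12) and with $x'=x$. For fine $\rho_2$, it gives
$$H(x,p)+\epsilon_2(x)|p|\le0\qquad\forall p\in\mathcal Q(x). \tag{17}$$

We next show that $\mathcal Q$ varies little, in relative terms, at the scale $R$. Consider data $(x_i,y_i,v_i,p_i,\zeta_i)$ as above, for $i=1,2$, such that
$$\ell:=|v_1|\ge|v_2|,\qquad\ell>0,\qquad|x_1-x_2|\le s\ell,\qquad s\le1 .$$
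Let $\gamma\le1/4$ be a local bound for $\rho_2+|\nabla\rho_2|$, and put $a:=a_2(y_1)$. The constants implicit in $O(\cdot)$ below depend only on $m$.

Since $|y_1-y_2|\le3\ell\le3\rho_2(y_1)$, the ratio $\rho_2(y_2)/\rho_2(y_1)$ lies in $[1-3\gamma,1+3\gamma]$. So $a_2(y_2)=a(1+O(\gamma))$. By (14), both $p_i$ and $\zeta_i$ are within $O(\gamma)|p_1|$ of $aJ(v_i)$.

Add the inequalities (16) for $(y_1,y_2)$ and for $(y_2,y_1)$. Using $\omega(3\ell)\le3^mk(\gamma)|p_1|$, we obtain
$$\langle\zeta_1-\zeta_2,y_1-y_2\rangle\le O\big(\theta+C_\theta k(\gamma)\big)\,\ell|p_1| .$$
Since $y_1-y_2$ is within $s\ell$ of $v_1-v_2$, it follows that
$$a\langle J(v_1)-J(v_2),v_1-v_2\rangle\le O(\sigma)\,\ell|p_1|,\qquad\sigma:=s+\theta+\gamma+C_\theta k(\gamma).$$
Now (11) and $|p_1|=a\omega(\ell)$ give
$$|p_1-p_2|\le O(\sqrt\sigma)\,|p_1| .$$
When the coefficient on the right is at most $1/2$, the same bound holds with $2|p_2|$ in place of $|p_1|$. The ordering of the two data is therefore immaterial.

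Locally, choose $s$ and $\theta$ small, and then $\gamma$ small. We obtain a continuous function $0<s(\cdot)\le1$ and a fine $\rho_2$ with the following property. If $p_z\in\mathcal Q(z)$ corresponds to $|v|=R(z)>0$, then
$$|p-p_z|\le\tfrac14\Big(\min_{z+\mathbb B}\kappa\Big)|p_z|\qquad\text{whenever }p\in\mathcal Q(x),\ |x-z|\le s(z)R(z). \tag{18}$$

**Step 3: mollification.** The function
$$d(x):=\sup_z\{s(z)R(z)-|x-z|\}$$
is $1$-Lipschitz and satisfies $s(x)R(x)\le d(x)\le1/4$. Hence, locally,
$$|p|\le C\omega(d(x))\qquad\forall p\in\mathcal Q(x). \tag{19}$$
If $d(x)>0$, choose $z$ with $s(z)R(z)-|x-z|\ge d(x)/2$. Two applications of (18) give
$$|p'-p|\le\kappa(x)|p|\qquad\forall p\in\mathcal Q(x),\ p'\in\mathcal Q(x'),\ |x'-x|\le d(x)/2 . \tag{20}$$

We use the regularized distance theorem [17, Ch. VI, Theorem 2]. It states that the distance $\delta$ to a closed set is comparable to a function that is smooth off the set and whose derivatives of order $j$ are $O(\delta^{1-j})$. Apply it to the graph of $d$ in $\mathbb R^{n+1}$. The distance from $(x,0)$ to this graph lies between $d(x)/\sqrt2$ and $d(x)$. We obtain a smooth function $\tilde d$ on $\{d>0\}$ with
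$$d/C\le\tilde d\le d,\qquad|\nabla\tilde d|\le C,\qquad|\nabla^2\tilde d|\le C/d .$$
Set $\rho:=\rho_3\tilde d$ on $\{d>0\}$, and $\rho:=0$ elsewhere. For fine $\rho_3$, we have $\rho\le d/2$ and $|\nabla\rho|\le\kappa$ on $\{d>0\}$. Locally, we also have $\rho\ge d/C$ and $|\nabla^2\rho|\le C/d$.

Let $\psi\ge0$ be smooth, supported in $\mathbb B$, and of integral one. Define
$$B(x):=\int g(x+\rho(x)v)\,\psi(v)\,dv .$$
On $\{d>0\}$, the function $B$ is smooth and
$$\nabla B(x)=\int\Big[\nabla g(x+\rho(x)v)+\langle\nabla g(x+\rho(x)v),v\rangle\nabla\rho(x)\Big]\psi(v)\,dv .$$
By (20), $|\nabla B(x)-p|\le3\kappa(x)|p|$ for $p\in\mathcal Q(x)$. In particular, $|p|/2\le|\nabla B(x)|\le2|p|$. From (13) and (17), we get
$$H(x,\nabla B(x))+\epsilon'(x)|\nabla B(x)|\le0 . \tag{21}$$

To bound the Hessian, write, for $x'$ near $x$,
$$B(x')-g(x)=\int\big(g(w)-g(x)\big)\,\rho(x')^{-n}\psi\Big(\frac{w-x'}{\rho(x')}\Big)\,dw .$$
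At $x'=x$, the second derivatives of the kernel are at most $Cd(x)^{-n-2}$. They are supported in $x+\rho(x)\mathbb B$, where $|g(w)-g(x)|\le2|p|d(x)$ by (20). Together with (19), this gives, on $\{d>0\}$,
$$|\nabla B|\le C\omega(d),\qquad|\nabla^2B|\le C|\nabla B|/d . \tag{22}$$

If $d(z)=0$, then (19) gives $g(w)-g(z)=o(|w-z|)$. Since $B(x)$ is an average of $g$ over a subset of $z+2|x-z|\mathbb B$, we obtain $\nabla B(z)=0$. By (22), $B$ is $C^1$ on $\mathbb R^n$, and (21) holds everywhere. Thus $\mu_B\ge\epsilon'$.

**Step 4: smoothness and values.** Let $x,y$ lie in a compact set, put $t:=|x-y|$, and let $\tau\in(0,1/2]$.

If $t\ge\tau d(x)$, then $d(x),d(y)\le(1+1/\tau)t$. Both $|\nabla B(x)|$ and $|\nabla B(y)|$ are then at most $C_\tau\omega(t)$.

If $t<\tau d(x)$, then $d\ge d(x)/2$ on the segment $[x,y]$. By (22) and Gronwall's inequality,
$$|\nabla B(y)-\nabla B(x)|\le C\frac t{d(x)}|\nabla B(x)|, \tag{23}$$
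with $C$ independent of $\tau$.

Choosing $\tau\le\theta/C$ proves (4). If $\omega$ is concave, the right side of (23) is at most $Ct\,\omega(d(x))/d(x)\le C\omega(t)$. In that case, $B$ is of class $C^{1,\omega}$.

Finally, let $\delta:=(\beta-\alpha)/8$. We have $f\le\alpha$ on $\operatorname{cl}(X_o)$. The open set $\{u>\beta-\delta\}$ contains $\operatorname{cl}(X_u)$, so $f\ge\beta-\delta$ on $\operatorname{cl}(X_u)$ for fine $\rho_1$. By continuity, $|g-f|\le\delta$ for fine $\rho_2$, and $|B-g|\le\delta$ for fine $\rho_3$. We include these requirements when the $\rho_j$ are chosen. Then $B\le\alpha+2\delta$ on $\operatorname{cl}(X_o)$ and $B\ge\beta-3\delta$ on $\operatorname{cl}(X_u)$. An increasing affine rescaling of $B$ completes the proof. ∎
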